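# Optimal Time-Independent Information Bounds for SGLD without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the curvature of the loss controls the mutual information between the last iterate of stochastic gradient Langevin dynamics (SGLD) and its $n$ training examples. Consider $L$-Lipschitz losses with curvature at least $R\in\mathbb R$ on a convex set of diameter $D$. At inverse temperature $\beta$, we bound the information by a constant times

$$\beta\Big(\sqrt{R^2D^4+L^2D^2/n}-RD^2\Big),$$

plus a term that vanishes with the step size. The bound holds for every number of iterations, dimension and batch size, and it needs no smoothness. At low temperature it is optimal for every $R$.

For convex losses, the information is of order $\beta LD/\sqrt n$, which improves the known time-independent bound by a factor $\sqrt n$. The worst-case generalization error is then of order $\sqrt{\beta LD}\,n^{-3/4}$. The main tool is a sharp triangle inequality for the information revealed by adaptive Gaussian queries in the presence of an arbitrary data-dependent disturbance.

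## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [21, 25] perturbs each stochastic gradient step with Gaussian noise. Its generalization error is controlled by the mutual information (MI) between the output and the training dataset [23, 26]. The first bounds on this MI added up the contributions of all iterations [19, 20], so they deteriorate as training continues. Bounds that do not deteriorate are called *time-independent* [10].

Futami and Fujisawa [14] gave two kinds of time-independent MI bounds. For $R$-strongly convex losses, their Theorem 5 discounts past gradient discrepancies at a rate proportional to $R$. For smooth and dissipative losses, their Theorem 4 uses a logarithmic Sobolev constant instead, and it contains an additive constant that does not decrease with the sample size. Their Section 3.4 discusses when that constant can be avoided.

These results leave a question between them: *what happens as the curvature passes through zero?* The first bound diverges as $R\downarrow0$, and the second does not distinguish a convex loss from a highly non-convex one. For convex $L$-Lipschitz losses on a domain of diameter $D$, the best time-independent bound that we know at low temperature is $\mathcal O(\beta LD)$. It follows from the privacy analysis of Altschuler and Talwar [2], which is tight for privacy. For the Langevin diffusion, Harel et al. [16] obtain the same order without any convexity. This might suggest that plain convexity does not reduce the MI.

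In this paper, we show that it reduces the MI by a factor $\sqrt n$. Our bound (Theorem 2) describes the whole transition, which takes place in the window $|R|\lesssim L/(D\sqrt n)$. Below that window an additive constant appears, and its size is $\beta|R|D^2$. Matching lower bounds (Theorem 3) identify the inverse temperature at which SGLD can begin to overfit. For convex losses it is of order $n^{3/2}/(LD)$, whereas the earlier bounds become vacuous at $n/(LD)$.

We also give two applications. For the smooth and dissipative losses of [14], we obtain an MI bound that is polynomial in all parameters (Corollary 1). For convex losses, we show that SGLD with a fixed step size learns without early stopping or weight decay, even in dimensions where noiseless gradient descent fails (Corollary 2).

## 2 Preliminaries

### 2.1 Problem settings

The dataset $S=(Z_1,\dots,Z_n)$ consists of $n\ge2$ independent samples from $\mu$. The parameter space $\mathcal W\subseteq\mathbb R^d$ is closed and convex with non-empty interior, and $\Pi$ is the Euclidean projection onto it. For a training loss $f$, we write $F_\mu$, $F_S$ and $F_B$ for its averages over $\mu$, over $S$ and over a mini-batch $B$. If $f$ is not differentiable, $\nabla f$ is a fixed measurable choice of subgradient, and $\nabla F_\mu,\nabla F_S,\nabla F_B$ are its averages.

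The SGLD iterates are

$$W_{t+1}=\Pi\Big(W_t-\eta_t\nabla F_{B_t}(W_t)+\sqrt{2\eta_t/\beta}\,\xi_t\Big).\tag{1}$$

Here $\xi_t\sim\mathcal N(0,\mathbf I_d)$, and $B_t$ is a uniformly random $k$-element subset of $[n]$. The variables $S$, $W_0$, $(B_t)$ and $(\xi_t)$ are mutually independent. The step sizes form an arbitrary deterministic sequence in $(0,\eta]$, so fixed, decreasing and cyclic schedules are all allowed. The letters $c$ and $C$ denote positive universal constants.

**Assumption 1 (Curvature).** There is $R\in\mathbb R$ such that, for all $w,w'\in\mathcal W$ and all $z$,

$$(\nabla f(w,z)-\nabla f(w',z))\cdot(w-w')\ge R\|w-w'\|^2 .$$

We write $\lambda=\max\{-R,0\}$.

**Assumption 2 (Bounded gradients).** $\|\nabla f(w,z)\|\le L$ for all $w\in\mathcal W$ and all $z$.

**Assumption 3 (Bounded domain).** The diameter of $\mathcal W$ is at most $D$.

The effect of discretization is measured by a constant $V$. We may always take $V=4L^2$. If each $f(\cdot,z)$ is $M$-smooth and $\eta\le1/M$, we may instead take

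$$V=\frac{n-k}{k(n-1)}L^2,$$

which is zero for full batches.

### 2.2 Generalization error and mutual information

For an evaluation loss $l$, define

$$\mathrm{gen}(W;l)=\mathbb E\Big[\int l(W,z)\,\mu(\mathrm dz)-\frac1n\sum_{i=1}^n l(W,Z_i)\Big].$$

**Theorem 1 (Russo and Zou [23]; Xu and Raginsky [26]).** *If $l(w,Z)$ is sub-Gaussian with variance proxy $\sigma_g^2$ under $Z\sim\mu$ for every $w$, then*

$$|\mathrm{gen}(W;l)|\le\sqrt{2\sigma_g^2\,I(W;S)/n}.$$

A standard way to bound $I(W;S)$ is to multiply by $n$ the largest Kullback–Leibler (KL) divergence between the outputs on two datasets that differ in one example. For smooth convex losses, the bound of [2] on this divergence saturates at order $\beta LD/n$. This gives the $\mathcal O(\beta LD)$ bound mentioned above. Our argument does not compare two datasets.

## 3 Time-independent information bound for arbitrary curvature

We state the main result in Section 3.1 and outline its proof in Section 3.2. Section 3.3 proves the key lemma, and Section 3.4 discusses optimality.

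### 3.1 Main result

Define

$$\omega=\sqrt{R^2+\frac{L^2}{nD^2}},\qquad \Gamma=D^2(\omega-R)=\frac{L^2}{n(\omega+R)}.\tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, for every $\beta>0$, every $\eta\le1/(2\omega)$ and every $T\in\mathbb N$,*

$$I(W_T;S)\le13\,\beta\Gamma+4\,\beta\eta V\log\frac{e}{\eta\omega}.\tag{3}$$

With $R_0=L/(D\sqrt n)$, the leading term has three regimes.

| Curvature | Order of $\beta\Gamma$ | Order of $n/\Gamma$ |
|---|---|---|
| $R\ge R_0$ | $\beta L^2/(nR)$ | $n^2R/L^2$ |
| $-R_0\le R\le R_0$ | $\beta LD/\sqrt n$ | $n^{3/2}/(LD)$ |
| $R\le-R_0$ | $\beta\lambda D^2$ | $n/(\lambda D^2)$ |

For example, for smooth convex losses and full batches, Theorems 1 and 2 give

$$\sup_T|\mathrm{gen}(W_T;l)|\le\sigma_g\sqrt{26\,\beta LD}\;n^{-3/4}.\tag{4}$$

For non-smooth convex losses and any batch size, Eq. (4) holds up to a factor $C\sqrt{\log n}$ whenever $\eta\le D/(2L\sqrt n)$. This is the usual step-size scale of stochastic gradient descent, and it does not shrink with $\beta$ or $d$. In particular, the iterates need not approximate a Gibbs distribution.

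### 3.2 Proof outline of Theorem 2

We discard all but a final window of iterations. At the start of that window we launch an auxiliary process from a point independent of $S$. It follows the full-batch gradient and is steered so that it ends exactly at $W_T$. We then bound the information in its entire path.

The difficulty is that the steering force depends on $S$ in an uncontrolled way. A single example may change it completely, and we know only that it is small. The following lemma shows that this is enough.

**Lemma 1 (Triangle inequality for information).** *Let $Z_1,\dots,Z_n,U$ be independent, and put $S=(Z_1,\dots,Z_n)$. Consider observations*

$$Y_t=\sum_{i=1}^n g_{t,i}+h_t+\xi_t,\qquad t=0,\dots,N-1,$$

*and write $H_t=(U,Y_0,\dots,Y_{t-1})$. Assume that $g_{t,i}$ is a function of $(Z_i,H_t)$ and that $\xi_t\sim\mathcal N(0,\mathbf I_d)$ is independent of $(S,H_t,h_t)$. Then*

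$$\sqrt{2I(S;H_N)}\le\Big(\sum_{t,i}\mathbb E\|g_{t,i}\|^2\Big)^{1/2}+\Big(\sum_t\mathbb E\|h_t\|^2\Big)^{1/2}.\tag{5}$$

The disturbance $h_t$ may depend on the whole dataset and on unobserved randomness. The contributions of the examples nevertheless add in squares, as if the examples were still independent given the past observations.

Applying Lemma 1 to the auxiliary process gives the next estimate, in which $\log_+x=\max\{\log x,0\}$.

**Lemma 2 (Final window).** *Suppose that Assumptions 1 and 2 hold. Fix $t_0<T$ and put $\tau=\sum_{t=t_0}^{T-1}\eta_t$. Let $U\in\mathcal W$ be independent of $S$, and suppose that $(S,W_{t_0},U)$ is independent of $(B_t,\xi_t)_{t\ge t_0}$. With $\rho^2=\mathbb E\|W_{t_0}-U\|^2$,*

$$I(W_T;S)\le\frac\beta4\left[L\sqrt{\frac\tau n}+e^{\lambda\tau}\Big(\frac{\rho^2}{\tau}+\eta V\Big(1+\log_+\frac\tau\eta\Big)\Big)^{1/2}\right]^2.\tag{6}$$

*Here $W_{t_0}$ may depend on $S$ in an arbitrary way.*

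For $\lambda=V=0$ and $\rho\le D$, a window of length $\tau=D\sqrt n/L$ gives $\beta LD/\sqrt n$. In general we take $\tau$ of order $1/\omega$. When $R$ is large and positive, we reduce $\rho$ by letting $U$ be an iterate of the population dynamics. Appendix A contains the details.

**Remark 1.** With $V=4L^2$, the proof never uses that $\nabla f$ is a gradient. Theorem 2 therefore also covers monotone vector fields, such as those of convex–concave games. For $R\le0$, it also allows any data-dependent initialization once $\sum_{t<T}\eta_t\ge1/(2\omega)$.

### 3.3 Proof of Lemma 1

We may assume that the right-hand side of Eq. (5) is finite. We use the I-MMSE identity [15]: if $\mathbb E\|b\|^2<\infty$ and $\xi\sim\mathcal N(0,\mathbf I_d)$ is independent of $(b,Q)$, then

$$I(b;b+\xi\mid Q)=\frac12\int_0^1\mathbb E\big\|b-\mathbb E[b\mid Q,\sqrt u\,b+\xi]\big\|^2\,\mathrm du.\tag{7}$$

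Put $b_t=\sum_i g_{t,i}+h_t$ and $O_{t,u}=(H_t,\sqrt u\,b_t+\xi_t)$. Define

$$A(t,u)=\mathbb E[b_t\mid S,O_{t,u}]-\mathbb E[b_t\mid O_{t,u}],\qquad A_i(t,u)=\mathbb E[b_t\mid Z_i,O_{t,u}]-\mathbb E[b_t\mid O_{t,u}].$$

For random vectors indexed by $(t,u)$, use the inner product $\langle a,a'\rangle=\sum_t\int_0^1\mathbb E[a\cdot a']\,\mathrm du$, with norm $\|\cdot\|_*$.

Let $\Theta$ be either $S$ or one of the $Z_i$. Since $Y_t$ is independent of $\Theta$ given $(H_t,b_t)$,

$$I(\Theta;Y_t\mid H_t)=I(b_t;Y_t\mid H_t)-I(b_t;Y_t\mid H_t,\Theta).$$

Apply Eq. (7) to both terms, use the Pythagorean identity for conditional expectations, and sum over $t$. As $I(\Theta;U)=0$, the chain rule yields

$$2I(S;H_N)=\|A\|_*^2,\qquad 2I(Z_i;H_N)=\|A_i\|_*^2.$$

The $Z_i$ are independent, so

$$\sum_iI(Z_i;H_N)\le\sum_iI(Z_i;H_N,Z_1,\dots,Z_{i-1})=I(S;H_N).$$

Hence

$$\sum_i\|A_i\|_*^2\le\|A\|_*^2.\tag{8}$$

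For each $(t,u)$, the vector $A(t,u)$ is an orthogonal projection of $b_t$ in $L^2$. Therefore $\|A\|_*^2=\langle A,b\rangle$. Moreover, $g_{t,i}$ is a function of $(Z_i,O_{t,u})$, and $\mathbb E[A(t,u)\mid Z_i,O_{t,u}]=A_i(t,u)$. Writing $g_i=(g_{t,i})_t$, we obtain

$$\|A\|_*^2=\sum_i\langle A_i,g_i\rangle+\langle A,h\rangle\le\|A\|_*\Big[\Big(\sum_i\|g_i\|_*^2\Big)^{1/2}+\|h\|_*\Big],$$

by the Cauchy–Schwarz inequality and Eq. (8). This proves Eq. (5). ∎

### 3.4 Discussion on optimality

The constants in Lemma 1, and in Lemma 2 with $\lambda=V=0$, are exact. Take $\mathcal W=\mathbb R^d$, $k=n$ and $f(w,z)=-z\cdot w$, with $z$ uniform on $\{\pm L/\sqrt d\}^d$. Start from $W_{t_0}=(\rho\sqrt n/L)\bar Z$, where $\bar Z$ is the sample mean, and let $U=0$. Then

$$W_T=(\rho\sqrt n/L+\tau)\bar Z+\sqrt{2\tau/\beta}\,\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_d).$$

The coordinates are independent, and their signal-to-noise ratio tends to zero as $d\to\infty$. By Eq. (7), $I(W_T;S)$ tends to $\frac\beta4(L\sqrt{\tau/n}+\rho/\sqrt\tau)^2$, which is the right-hand side of Eq. (6).

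The leading term of Theorem 2 is also attained, from a deterministic initial point.

**Theorem 3.** *Let $n\ge C$ and $J=\min\{n,\beta\Gamma\}$. Consider the following two cases:*

*(a) $R\ge-R_0$ and $\beta\Gamma\ge1$;*

*(b) $R<-R_0$ and $\beta LD\ge Cn$.*

*In each case there is a problem with a smooth training loss satisfying Assumptions 1–3, and an evaluation loss $l$ with values in $[0,1]$, for which the following holds. For every sufficiently small fixed step size, some full-batch iterate satisfies*

$$I(W_T;S)\ge cJ,\qquad \mathrm{gen}(W_T;l)\ge\begin{cases}c\sqrt{J/n}&\text{in case (a)},\\ cJ/n&\text{in case (b)}.\end{cases}$$

The proof is in Appendix B. Case (a) shows that Eq. (4) is optimal throughout $\sqrt n\le\beta LD\le n^{3/2}$. Case (b) shows that the additive constant $\beta\lambda D^2$ cannot be removed. For $R\ge-L/D$ we have $\Gamma\le3LD$, so the two theorems place the onset of overfitting, for small step sizes, at $\beta\asymp n/\Gamma$.

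## 4 Applications

### 4.1 Smooth and dissipative losses

We now return to the unconstrained setting of [14]. A loss is *$(m,b)$-dissipative* if $\nabla f(w,z)\cdot w\ge m\|w\|^2-b$ for all $w$ and $z$.

**Corollary 1.** *Let $\mathcal W=\mathbb R^d$, and let each $f(\cdot,z)$ be $M$-smooth and $(m,b)$-dissipative. Suppose that Assumption 1 holds with $R=-\lambda$, where $0\le\lambda\le M$, and that $\eta\le m/(5M^2)$. Put $r^2=\mathbb E\|W_0\|^2+(b+d/\beta)/m$. Then, for every $T$,*

$$I(W_T;S)\le C\beta r^2\Big(\lambda+\frac M{\sqrt n}+\frac{\eta M^2}{k}\log\frac{k}{\eta M}\Big).$$

Smoothness always permits $\lambda=M$. Thus $I(W_T;S)\le C\beta Mr^2$ under the assumptions of Theorem 4 in [14]. The MI bound in that theorem is proportional to a logarithmic Sobolev constant, for which the estimate used there is exponential in $d$ and $\beta$.

### 4.2 Excess risk under the training loss

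Let $w^*$ minimize $F_\mu$ over $\mathcal W$.

**Corollary 2.** *Suppose that each $f(\cdot,z)$ is convex and that Assumptions 2 and 3 hold. Use any batch size and the fixed step size $\eta=D/(2L\sqrt n)$. Then, for every $T\ge n$,*

$$\mathbb EF_\mu(W_T)-F_\mu(w^*)\le C\log n\,\Big(\frac{LD}{\sqrt n}+\frac d\beta+\frac{\beta L^2D^2}{n^{3/2}}\Big).$$

*For $\beta=\sqrt d\,n^{3/4}/(LD)$, the right-hand side is $\mathcal O\big(LD\log n\,(n^{-1/2}+\sqrt d\,n^{-3/4})\big)$.*

The bound tends to zero when $d=o(n^{3/2}/\log^2n)$, whereas uniform convergence already fails when $d$ is proportional to $n$ [11]. Hence an MI bound with a dimension-dependent temperature can go beyond uniform convergence, an issue raised in Appendix D.2 of [14].

The noise is essential. With $L$ and $D$ of order one and $d=6n$, noiseless projected gradient descent can have constant excess risk once $\eta T\ge n^{3/2}$ [7]. In the same dimension, Corollary 2 gives $\mathcal O(n^{-1/4}\log n)$ for all $T\ge n$. Both corollaries are proved in Appendix C.

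## 5 Related studies and discussion

The following table compares time-independent MI bounds, omitting universal constants and step-size terms. There $S'$ is an independent copy of $S$, and $c_{\mathrm{LS}}$, $V_\nabla$ and $c_2$ are the constants of [14].

| Study | Setting | Bound on $I(W_T;S)$ |
|---|---|---|
| Futami and Fujisawa [14], Thm. 5 | Diffusion, smooth, $R>0$ | $\frac\beta R\sup_t\mathbb E\Vert\nabla F_S(W_t)-\nabla F_{S'}(W_t)\Vert^2$ |
| Futami and Fujisawa [14], Thm. 4 | Smooth, dissipative | $\beta c_{\mathrm{LS}}(V_\nabla+c_2)$ |
| Altschuler and Talwar [2] | Smooth, convex, bounded domain | $\beta LD$ |
| Harel et al. [16] | Diffusion in a box, uniform start, any curvature | $\beta LD$ |
| Theorem 2, $R\le0$ | Lipschitz, bounded domain | $\beta(LD/\sqrt n+\lambda D^2)$ |
| Corollary 1 | Smooth, dissipative | $\beta r^2(M/\sqrt n+\lambda)$ |

**Other time-independent bounds.** For smooth strongly convex losses, the order $\beta L^2/(nR)$ is already available from privacy analyses, at least up to logarithms (see [2] and its references). Our contribution concerns the other two regimes. Non-convex bounds with a faster decay in $n$ are given in [9, 18], but their constants can be exponentially large. For the exact Gibbs distribution, the generalization error is $\mathcal O(\beta LD/n)$ [26]. Eq. (4) is smaller than this whenever $\beta LD\gg\sqrt n$.

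**Steered couplings.** Forcing two processes to meet by adding a drift goes back at least to Arnaudon et al. [3]. It underlies privacy amplification by iteration [12], and the use of a final window is due to [2]. Related ways of absorbing discretization errors and non-smoothness into the drift appear in [1, 5]. These works bound a divergence between two laws. We instead feed the steered process into Lemma 1, which exploits the independence of the examples. This shortens the optimal window from $nD/L$ to $\sqrt nD/L$.

**Adaptive data analysis.** For $h_t=0$, Lemma 1 is a form of the known MI bound for adaptive Gaussian queries [13]. That bound is proved through stability, because the examples are no longer independent given the previous answers. Our disturbance has no useful stability. Moreover, Rogers et al. [22] showed that max-information guarantees of approximately private algorithms can fail after a short data-dependent message has been released. To our knowledge, Eq. (5) is new. The superadditivity of MI behind Eq. (8) is standard and is also used in [6].

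## 6 Limitations and future work

Our lower bounds concern small step sizes, and we have not shown that the second term of Eq. (3) is optimal. We also make no optimality claim at temperatures higher than those covered by Theorem 3. For $R<-R_0$, that theorem matches the MI and the overfitting threshold, but it leaves the generalization error between $\beta\Gamma/n$ and its square root. The rate in Corollary 2 may be improvable as well.

All our bounds hold in expectation, and Lemma 1 relies on Gaussian noise. High-probability versions and extensions to other noise distributions remain open.

## Appendix A Proofs of the upper bounds in Section 3

### A.1 A one-step estimate

For fixed $S$ and $w,x\in\mathcal W$, we claim that

$$\mathbb E_B\big\|w-\eta_t\nabla F_B(w)-x+\eta_t\nabla F_S(x)\big\|^2\le e^{-2R\eta_t}\|w-x\|^2+\eta_t^2V.\tag{9}$$

For $V=4L^2$, expand the square and use $\mathbb E_B\nabla F_B=\nabla F_S$. Assumptions 1 and 2 bound the left-hand side by $(1-2R\eta_t)\|w-x\|^2+4\eta_t^2L^2$.

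In the smooth case, the Hessian of $F_S$ has eigenvalues in $[R,M]$ almost everywhere. Since $\eta_t\le1/M$, the map $w\mapsto w-\eta_t\nabla F_S(w)$ is $(1-R\eta_t)$-Lipschitz. The mini-batch noise is centered, and its variance is at most $\frac{n-k}{k(n-1)}L^2$. This proves Eq. (9).

### A.2 Proof of Lemma 2

Let $\tau_t=\sum_{s=t}^{T-1}\eta_s$, so that $\tau_{t_0}=\tau$ and $\tau_T=0$. Set $X_{t_0}=U$. For $t_0\le t<T$, define

$$\begin{aligned}
\Delta_t&=W_t-\eta_t\nabla F_{B_t}(W_t)-X_t+\eta_t\nabla F_S(X_t),\\
Y_t&=\sqrt{\beta\eta_t/2}\,\big(-\nabla F_S(X_t)+\Delta_t/\tau_t\big)+\xi_t,\\
X_{t+1}&=\Pi\big(X_t+\sqrt{2\eta_t/\beta}\,Y_t\big).
\end{aligned}$$

Before projection, the updates of $W_t$ and $X_t$ differ by $(1-\eta_t/\tau_t)\Delta_t$. Since $\Pi$ is non-expansive,

$$\|W_{t+1}-X_{t+1}\|\le\frac{\tau_{t+1}}{\tau_t}\|\Delta_t\|.\tag{10}$$

In particular, $X_T=W_T$.

Each $X_t$ is a function of $(U,Y_{t_0},\dots,Y_{t-1})$, and $\Delta_t$ is determined before $\xi_t$ is drawn. Thus Lemma 1 applies with

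$$g_{t,i}=-\sqrt{\beta\eta_t/2}\;\nabla f(X_t,Z_i)/n,\qquad h_t=\sqrt{\beta\eta_t/2}\;\Delta_t/\tau_t.$$

Write $v_t=\mathbb E\|\Delta_t\|^2/\tau_t^2$. Since $W_T$ is a function of the observations and $U$, we get

$$I(W_T;S)\le\frac\beta4\Big[L\sqrt{\tau/n}+\Big(\sum_t\eta_tv_t\Big)^{1/2}\Big]^2.\tag{11}$$

Put $v_{t_0-1}=\rho^2/\tau^2$. By Eq. (10), $\mathbb E\|W_t-X_t\|^2\le\tau_t^2v_{t-1}$. The batch $B_t$ is independent of $(S,W_t,X_t)$, so Eq. (9) gives $v_t\le e^{2\lambda\eta_t}v_{t-1}+V\eta_t^2/\tau_t^2$. Consequently,

$$v_t\le e^{2\lambda\tau}\Big(\frac{\rho^2}{\tau^2}+V\sum_{s=t_0}^t\frac{\eta_s^2}{\tau_s^2}\Big),\qquad \sum_t\eta_tv_t\le e^{2\lambda\tau}\Big(\frac{\rho^2}{\tau}+V\sum_{s=t_0}^{T-1}\frac{\eta_s^2}{\tau_s}\Big).\tag{12}$$

Finally,

$$\sum_s\frac{\eta_s^2}{\tau_s}\le\sum_s\eta_s\min\Big\{1,\frac\eta{\tau_s}\Big\}\le\int_0^\tau\min\Big\{1,\frac\eta u\Big\}\mathrm du\le\eta\Big(1+\log_+\frac\tau\eta\Big).$$

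Substitution into Eq. (11) proves the lemma. ∎

### A.3 Proof of Theorem 2

Write $\Lambda=\log(e/(\eta\omega))$, and note that $\Lambda\ge\log(2e)$. By Eq. (2), $L^2/(n\omega)\le2\Gamma$. For any window with $\tau\le1/\omega$, Lemma 2 therefore implies

$$I(W_T;S)\le\frac\beta2\Big[2\Gamma+e^{2\lambda\tau}\Big(\frac{\rho^2}\tau+\eta V\Lambda\Big)\Big],\qquad e^{2\lambda\tau}\le e^2.\tag{13}$$

If $\sum_{t<T}\eta_t<1/(2\omega)$, take $t_0=0$ and $U=W_0$. Then $\rho=0$, and Eq. (3) follows. Otherwise, take the largest $t_0$ for which $\tau\ge1/(2\omega)$. Since $\eta\le1/(2\omega)$, this window has $\tau\le1/\omega$.

**Case $R\le\omega/2$.** Let $U$ be a fixed point of $\mathcal W$, so that $\rho^2/\tau\le2\omega D^2$. If $R\le0$, this is at most $2\Gamma$. If $0<R\le\omega/2$, it is at most $4\Gamma$, and $\lambda=0$. In both situations $e^{2\lambda\tau}\rho^2/\tau\le15\Gamma$, so Eq. (13) implies Eq. (3).

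**Case $R>\omega/2$.** Define the population dynamics by $\bar W_0=W_0$ and

$$\bar W_{t+1}=\Pi\Big(\bar W_t-\eta_t\nabla F_\mu(\bar W_t)+\sqrt{2\eta_t/\beta}\,\xi_t\Big).$$

This process is independent of $S$, so $\mathbb E\|\nabla F_S(\bar W_t)-\nabla F_\mu(\bar W_t)\|^2\le L^2/n$.

Let $u_t=\mathbb E\|W_t-\bar W_t\|^2$ and $\epsilon=R\eta_t\le1/2$. Add and subtract $\eta_t\nabla F_S(\bar W_t)$. Then use Eq. (9) and $\|x+y\|^2\le(1+\epsilon)\|x\|^2+(1+1/\epsilon)\|y\|^2$ to obtain

$$u_{t+1}\le e^{-R\eta_t}u_t+\tfrac32\eta_tq,\qquad q=\eta V+\frac{L^2}{nR}.$$

Since $u_0=0$ and $e^{-\epsilon}\le1-\frac34\epsilon$, induction gives $u_t\le2q/R$.

Choose $U=\bar W_{t_0}$. As $\omega<2R$, we have $L^2/(nR)\le3\Gamma$, and hence

$$\rho^2/\tau\le4\omega q/R\le8q\le8\eta V+24\Gamma.$$

Here $\lambda=0$, so Eq. (13) gives $I(W_T;S)\le13\beta\Gamma+\beta\eta V(4+\Lambda/2)$. The inequality $4+\Lambda/2\le4\Lambda$ completes the proof. ∎

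## Appendix B Proof of Theorem 3

### B.1 Reduction to the Gibbs distribution

Let $\pi_S$ have density proportional to $e^{-\beta F_S}$ on $\mathcal W$. We use the following consequence of the main theorem of [17]. Suppose that $\mathcal W$ is compact and convex with non-empty interior and that $\nabla F_S$ is Lipschitz. For the full-batch iteration with fixed step size $\eta$, the 1-Wasserstein distance between the law of $W_{\lfloor s/\eta\rfloor}$ given $S$ and $\pi_S$ tends to zero when first $\eta\to0$ and then $s\to\infty$.

Both examples below have a finite instance space, and we start them at $W_0=0$. We can therefore choose $T=T(\eta)$ so that $(S,W_T)$ converges weakly, as $\eta\to0$, to $(S,W)$ with $W\sim\pi_S$. The MI is weakly lower semicontinuous, and our evaluation losses are bounded and almost everywhere continuous in $w$. After decreasing $c$, it suffices to prove both lower bounds for $W\sim\pi_S$.

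### B.2 Case (a)

Let $R_+=\max\{R,0\}$, and define

$$D'=\min\Big\{D,\ \frac{L}{R_+\sqrt n},\ \frac{n^{3/2}}{\beta L}\Big\},\qquad \theta=\frac{\beta LD'}{\sqrt n},\qquad d=\lceil\theta\rceil.$$

By Eq. (2), $\Gamma\le3LD/\sqrt n$ when $|R|\le R_0$, and $\Gamma\le L^2/(2nR)$ when $R>R_0$. Hence $1/3\le J/3\le\theta\le n$. It follows that $d\le n$ and $\theta/d\in[1/3,1]$.

Let $\mathcal W$ consist of the points $w=\frac{D'}{2\sqrt d}u$ with $u\in[-1,1]^d$. Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and put

$$f(w,z)=\frac{R_+}2\|w\|^2-\frac L2\,z\cdot w,\qquad l(w,z)=\frac{1-z\cdot u}{2}.$$

The diameter is $D'$, and $\|\nabla f\|\le R_+D'/2+L/2\le L$. Thus Assumptions 1–3 hold.

Write $G_j=\sqrt{nd}\,\bar Z_j$. Under $\pi_S$, the coordinate $u_j$ has density proportional to $\exp(\alpha_ju-qu^2)$ on $[-1,1]$, where

$$\alpha_j=\frac{\theta G_j}{4d},\qquad q=\frac{\beta R_+D'^2}{8d}\in[0,1/8].$$

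The mean of this density is an odd, strictly increasing function of $\alpha_j$. By compactness in $q$, it is at least a universal positive constant when $\alpha_j\ge1/24$.

We have $\mathbb EG_j^2=1$ and $\mathbb EG_j^4\le3+d/n\le4$. The Paley–Zygmund inequality gives $\mathbb P(|G_j|\ge1/2)\ge9/64$. Therefore

$$\mathrm{gen}(W;l)=\frac1{2\sqrt{nd}}\sum_{j=1}^d\mathbb E[G_ju_j]\ge c\sqrt{d/n}.$$

Theorem 1 with $\sigma_g^2=1/4$ gives $I(W;S)\ge2n\,\mathrm{gen}(W;l)^2$. Since $d\ge J/3$, both claims follow.

### B.3 Case (b)

We adapt the packing construction of Feldman [11]. Rescale so that $L=1$ and $D=2$. Then $\lambda>1/(2\sqrt n)$ and $\Gamma\le10\lambda$. Put $K=25600$, and choose the constant in the theorem so that $\beta\ge16Kn$.

Let $N$ be the largest multiple of four not exceeding $\min\{n,\beta\lambda/(2K)\}$. Then $N\ge\min\{n,4\sqrt n\}-4$, so $N$ is large when $n$ is large, and $N\ge cJ$.

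**Construction.** Let $\mathcal W$ be the unit ball in dimension $d=16N$. For each $A\subset[N]$ with $|A|=N/4$, choose a unit vector $v_A$ so that $v_A\cdot v_{A'}\le1/2$ for $A\ne A'$. Independent normalized sign vectors have this property with positive probability, because there are fewer than $4^N$ pairs and each fails with probability at most $e^{-d/8}=e^{-2N}$.

Put $\phi_A(w)=(\max\{v_A\cdot w-0.9,\,0\})^2$. The caps $\{w\in\mathcal W:\phi_A(w)>0\}$ are disjoint, since $\|v_A+v_{A'}\|\le\sqrt3<1.8$. Let $z$ be uniform on $[2n]$, and define

$$f(w,z)=\frac K\beta\sum_A\big(16n\,\mathbf 1\{z\in A\}-N\big)\phi_A(w),\qquad l(w,z)=\sum_A\mathbf 1\{z\in A,\ \phi_A(w)>0\}.$$

Each coefficient of $\phi_A$ has absolute value at most one and is at least $-KN/\beta\ge-\lambda/2$. On $\mathcal W$, we have $\|\nabla\phi_A\|\le0.2$ and $0\preceq\nabla^2\phi_A\preceq2\mathbf I_d$ almost everywhere. Because the caps are disjoint, Assumptions 1–3 hold.

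**Location of the Gibbs distribution.** Let $n_A$ be the number of examples in $A$. Then

$$\beta F_S=K\sum_A(16n_A-N)\phi_A.$$

The count $n_{[N]}$ has mean $N/2$ and variance at most $N/2$. With probability at least $1-8/N$ it is at most $3N/4$, and then some $A$ has $n_A=0$.

For such an $A$, the ball of radius $1/40$ around $0.975\,v_A$ lies in $\mathcal W$. On this ball $\phi_A\ge1/400$, so $\beta F_S\le-64N$. Comparing volumes gives

$$\pi_S(F_S\ge0)\le40^{16N}e^{-64N}\le e^{-N}.$$

Thus the event $E=\{F_S(W)<0\}$ has probability at least $0.999$ when $N$ is large.

**The lower bounds.** On $E$, the point $W$ lies in a cap with $n_A<N/16$. For a fixed $A$, the count $n_A$ is binomial with mean $N/8$. If $W$ and $S$ were independent, the Chernoff bound would therefore give $E$ probability at most $e^{-N/64}$. The data-processing inequality yields

$$I(W;S)\ge0.999\,N/64-\log2\ge cN.$$

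The difference between the population and empirical values of $l$ is at least $N/(16n)$ on $E$, and it is always at least $-n_{[N]}/n$. Since $\mathbb En_{[N]}^2\le N^2$, the Cauchy–Schwarz inequality gives

$$\mathrm{gen}(W;l)\ge\frac Nn\Big(\frac{0.999}{16}-\sqrt{0.001}\Big)\ge0.03\,\frac Nn.$$

This proves the theorem. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Corollary 1

Dissipativity implies that $f(\cdot,z)$ has a critical point of norm at most $\sqrt{b/m}$. Hence $\|\nabla f(w,z)\|^2\le2M^2(\|w\|^2+b/m)$. Smoothness and dissipativity also force $m\le M$, so $\eta M\le1/5$. Expanding Eq. (1) gives

$$\mathbb E\|W_{t+1}\|^2\le(1-\eta_tm)\,\mathbb E\|W_t\|^2+\eta_t(3b+2d/\beta),$$

and therefore $\mathbb E\|W_t\|^2\le3r^2$ for all $t$.

In the smooth case, the proof of Lemma 2 uses Assumption 2 in only two places. The first is the expected mini-batch variance at $W_t$, which is now at most $V=8M^2r^2/k$. The second is the bound on $\mathbb E\|\nabla f(X_t,Z_i)\|^2$ in Eq. (11), which we verify next.

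Choose the window as in Appendix A.3, with $\omega$ replaced by

$$\omega'=\lambda+M/\sqrt n+\eta M^2/k.$$

This is possible because $\eta\omega'\le1/2$. Take $U=W_0$ for a run shorter than $1/(2\omega')$, and $U=0$ otherwise. Then $\tau\le1/\omega'$, $\rho^2\le3r^2$ and $\rho^2/\tau\le6r^2\omega'$.

By Eqs. (10) and (12),

$$\mathbb E\|W_t-X_t\|^2\le\tau_t^2v_{t-1}\le e^2(\rho^2+V\eta\tau)\le11e^2r^2.$$

Thus $\mathbb E\|\nabla f(X_t,Z_i)\|^2\le CM^2r^2$, and Eq. (6) holds with $L^2=CM^2r^2$. It gives

$$I(W_T;S)\le C\beta r^2\Big(\frac{M^2}{n\omega'}+\omega'+\frac{\eta M^2}k\log\frac e{\eta\omega'}\Big).$$

The claim follows from $\omega'\ge M/\sqrt n$, $\eta\omega'\ge(\eta M/k)^2$ and $k/(\eta M)\ge5$. ∎

### C.2 Proof of Corollary 2

With $R=0$, we have $\eta\omega=1/(2n)$. Theorem 2 gives

$$I(W_T;S)\le C\beta LD\log n/\sqrt n.\tag{14}$$

**Optimization error.** We use the last-iterate argument of Shamir and Zhang [24] on the final $n$ iterates. Put $\delta=\eta L^2/2+d/\beta$. For any point $u\in\mathcal W$ determined by $(S,W_0,\dots,W_t)$, convexity gives

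$$\mathbb E\|W_{t+1}-u\|^2\le\mathbb E\|W_t-u\|^2-2\eta\,\mathbb E[F_S(W_t)-F_S(u)]+2\eta\delta.$$

Let $a_t=\mathbb E[F_S(W_t)-F_S(w^*)]$, and let $\bar a_j$ be the average of $a_{T-j+1},\dots,a_T$. Summing with $u=w^*$ yields $\bar a_n\le D^2/(2\eta n)+\delta$. Summing from $T-j$ to $T$ with $u=W_{T-j}$ yields $\bar a_{j+1}\le a_{T-j}+\delta$. Hence

$$j\bar a_j=(j+1)\bar a_{j+1}-a_{T-j}\le j\bar a_{j+1}+\delta.$$

Dividing by $j$ and summing over $j<n$, we obtain

$$a_T\le LD/\sqrt n+\delta(2+\log n).\tag{15}$$

**Passage to the population risk.** We use the Bregman decomposition of Carmon et al. [8]. Extend each loss to a convex $L$-Lipschitz function on $\mathbb R^d$. The subdifferential of an expectation of such functions is the expectation of their subdifferentials [4]. By the optimality of $w^*$, there are therefore subgradients $g(z)\in\partial f(w^*,z)$ whose mean $g_\mu$ satisfies $g_\mu\cdot(w-w^*)\ge0$ on $\mathcal W$.

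Define

$$\psi(w,z)=f(w,z)-f(w^*,z)-g(z)\cdot(w-w^*)\in[0,2LD].$$

Let $\psi_\mu$, $\psi_S$ and $g_S$ denote the corresponding averages. Every random variable $x\in[0,1]$ satisfies $\mathbb Ee^{-x}\le e^{-\mathbb Ex/2}$. Thus, for each fixed $w$,

$$\mathbb E_S\exp\Big(\frac n{2LD}\big(\tfrac12\psi_\mu(w)-\psi_S(w)\big)\Big)\le1.$$

The Donsker–Varadhan inequality gives $\mathbb E\psi_\mu(W_T)\le2\,\mathbb E\psi_S(W_T)+4LD\,I(W_T;S)/n$.

Using $g_\mu\cdot(W_T-w^*)\ge0$ and $\mathbb E\|g_S-g_\mu\|\le L/\sqrt n$, we conclude that

$$\begin{aligned}
\mathbb EF_\mu(W_T)-F_\mu(w^*)&\le2\,\mathbb E\big[\psi_S(W_T)+g_\mu\cdot(W_T-w^*)\big]+\frac{4LD}{n}I(W_T;S)\\
&\le2a_T+\frac{2LD}{\sqrt n}+\frac{4LD}{n}I(W_T;S).
\end{aligned}$$

Eqs. (14) and (15) complete the proof. ∎
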